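\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\mypara}[1]{\smallskip\noindent\emph{#1} }
\newcommand{\myparab}[1]{\smallskip\noindent\textbf{#1} }

\title{How Many Branches Does an Adversary Need?\\ Nearly Tight Bounds for Multinomial Trees in Dynamic Hedging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the hedging game of Lam and Liu with $\tau$ rounds, a Lipschitz European payoff, and returns in a symmetric interval $[-\zeta,\zeta]$, where $\tau\zeta^2$ is fixed. A multinomial tree approximates the price by allowing only a set of $b$ returns, the same set in every round. For each fixed $b\ge4$, we show that every such tree has worst-case error $\Omega(\tau^{-1+1/(2b-6)})$, and we construct a tree that attains this bound up to a factor $\log\tau$. Five well placed branches thus give the exponent $3/4$, while any fixed number of equally spaced branches gives at best $1/2$. We also show that the worst-case distance between the price and its continuous-time limit is $\Theta(\log\tau/\tau)$.
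\end{abstract}

\section{Introduction}
The seller of a European option owes an amount $g(S_\tau)$ that depends on the price of a stock after $\tau$ rounds of trading. Suppose all that is known about the stock is that each return lies in an interval. The least capital with which the seller can cover the debt is then the value of a game against nature~\cite{RES,Kol,LL}. For a convex payoff, nature uses only the endpoints of the interval, and the game is a binomial tree. For other payoffs, such as spreads, it also uses interior returns, because it wants to bring the stock to rest exactly at a kink of $g$.

Lam and Liu~\cite{LL} give two approximations for the non-convex case. The first restricts nature to an equally spaced grid of returns. With spacing $\epsilon$ and a monotone $L$-Lipschitz payoff, its error is $O(\sqrt\epsilon L\tau S_0)$ (their Theorem~4.3). The second is a continuous-time volatility control problem, to which they show convergence without a rate (their Theorem~F.1). Two questions follow.

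\emph{Q1. How accurate can a tree with $b$ branches be, if we may place the branches anywhere?}

\emph{Q2. How far is the game from its continuous-time limit?}

The closest earlier result on Q1 that we know is the oracle lower bound in~\cite[Appendix~H.2]{LL}. It concerns a single round, in which nature cannot combine several returns to imitate a missing one. Q2 is a multiplicative form of Peng's central limit theorem with zero lower variance. In the additive form, Krylov~\cite{Kry} proves the rate $\tau^{-1/6}$ for Lipschitz payoffs and general families of laws, and $\tau^{-1/4}$ if all third moments vanish; see also~\cite{BJKL}. Song~\cite{Song} obtains $\tau^{-1/2}\log\tau$, but needs a positive lower variance. The limit here is an optimal stopping problem. For such problems, Bayraktar, Dolinsky and Guo~\cite{BDG} give trees with error $O(\tau^{-1/4})$ for general diffusions, and Lamberton~\cite{Lam} obtains $(\log\tau)^{O(1)}/\tau$ for the American put by using the regularity of its exercise boundary. An arbitrary Lipschitz payoff has no such regularity.

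\myparab{Our work and contribution.} We take the interval to be $[-\zeta,\zeta]$ with $\tau\zeta^2$ fixed, and measure errors in the worst case over Lipschitz payoffs.

1. For fixed $b\ge4$, the best tree with $b$ branches has error between
\[
c\,\tau^{-1+\frac1{2b-6}}\qquad\text{and}\qquad C\,\tau^{-1+\frac1{2b-6}}\log\tau
\]
(Theorems~\ref{thm:treelower} and~\ref{thm:treeupper}). The exponents for $b=4,5,6,7$ are $\frac12,\frac34,\frac56,\frac78$. The equally spaced grid has error $\Omega(\tau^{-1/2}/b)$, so it needs $\Omega(\tau^{1/4}/\log\tau)$ branches to match our tree with five.

2. The distance between the game and its limit is $\Theta(\log\tau/\tau)$ (Theorems~\ref{thm:limitlower} and~\ref{thm:limitupper}).

The payoffs in our lower bounds may be taken monotone. They depend on $\tau$ and, for Q1, on the tree. We make no claim for asymmetric intervals, and the logarithmic gap in Q1 remains open.

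Our upper bounds use several classical devices: Skorokhod embedding (as in~\cite{BDG}), barriers of Root's shape~\cite{Root}, quantile coupling~\cite{KMT}, moves proportional to the distance from a boundary~\cite{Mul}, and the Li--Yau inequality~\cite{LY}. A plain embedding lets the Brownian clock differ from the number of rounds by about $\sqrt\tau$. The main work is to reduce the time lost to $O(\log\tau)$.

\section{Our model}
Fix $\nu>0$, and let $\zeta=\sqrt{\nu/\tau}$ and $\mathcal U=[-\zeta,\zeta]$. The interest rate is zero and $S_j=S_{j-1}(1+R_j)$. All errors scale with $LS_0$, so we take $S_0=1$ and $g$ to be $1$-Lipschitz. Positive constants $c,C$ depend only on $\nu$ and $b$, and $\tau$ is sufficiently large throughout.

\myparab{Prices and trees.} Let $A\subseteq\mathcal U$ be a compact set that supports a law of mean zero. By~\cite[Proposition~3.1]{LL} and backward induction, the price upper bound when nature is confined to $A$ is
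\[
V_A(g)=\max\{\E g(S_\tau): S\text{ is a martingale with all }R_j\in A\}.
\]
Auxiliary randomness does not increase the maximum, and some optimal strategy uses a law with at most two atoms in each round. Write $V=V_{\mathcal U}$. A \emph{tree} is a finite such set $A$. It may depend on $\tau$, and its error is
\[
\err(A)=\sup_g\,\{V(g)-V_A(g)\}.
\]
Replacing $g(x)$ by $(g(x)-g(0)+x)/2$ halves every difference of prices. Our lower bounds therefore also hold for the non-decreasing payoffs with $g(0)=0$ considered in~\cite{LL}.

\myparab{The limit.} We call $y=\zeta^{-1}\log S$ the \emph{position}. The returns $\pm\zeta$ move it by $\pm\bar a_\pm$, where $\bar a_\pm=1\mp\zeta/2+O(\zeta^2)$. For a Brownian motion $B$, put $Y_s=y+B_s-\zeta s/2$ and
\[
u(t,y)=\sup_{\sigma\le t}\E g(e^{\zeta Y_\sigma}),\qquad G(g)=u(\tau,0),
\]
where $\sigma$ ranges over stopping times. For $t<0$ set $u(t,y)=u(0,y)$. By a time change, $G(g)$ is the value of the control problem of~\cite{LL}, with unit horizon and squared volatility in $[0,\nu]$.

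\section{Lower bounds}
Our examples reward nature both for using its full variance and for ending at prescribed points. We first quantify these two rewards.

\myparab{Comb payoffs.} Doob's inequality for $S$ and $1/S$ gives a constant $\Lambda$ such that, under any strategy, the price stays in $[1/\Lambda,\Lambda]$ with probability at least $1/2$. The same holds for $e^{\zeta Y_s}$, $s\le\tau$, started at $1$.

Let $\phi(x)=1/(2+2x)$ and $\phi_j(x)=\E\phi(x\Pi_j)$, where $\Pi_j$ is a product of $j$ independent fair factors $1\pm\zeta$. Then $V(\phi)=\phi_\tau(1)$. For $j\le\tau$, the derivative $\phi_j''(x)=\E[\Pi_j^2(1+x\Pi_j)^{-3}]$ lies in $(0,C]$, and is at least $c$ when $x\le3\Lambda$. Compare $r\mapsto\phi_{\tau-j}(S_{j-1}(1+r))$ with its chord over $\mathcal U$ and sum over $j$. For every strategy this gives
\begin{equation}\label{eq:variance}
\phi_\tau(1)-\E\phi(S_\tau)\ge c\,\E\sum_{j=1}^\tau(\zeta^2-R_j^2)\one\{S_{j-1}\le2\Lambda\}.
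\end{equation}
For a discrete set $Z\subset\mathbb R$ with gaps at most $1/2$, define the $1$-Lipschitz payoff
\[
g_Z(x)=\phi(x)-\tfrac12\dist(x,e^{\zeta Z}).
\]
Unrestricted nature can play $\pm\zeta$ for $\tau-1$ rounds and then move to the neighboring points of $Z$. Hence
\begin{equation}\label{eq:comb}
V(g_Z)\ge\phi_{\tau-1}(1)\ge\phi_\tau(1)-C\zeta^2.
\end{equation}
A diffusion needs logarithmic time to do the work of this last round.

\begin{theorem}\label{thm:limitlower}
For $Z=\frac14\Z$ we have $V(g_Z)-G(g_Z)\ge c\log\tau/\tau$.
\end{theorem}
\begin{proof}
Start $Y$ at $0$. The first three moments of $1\pm\zeta$ and $e^{\zeta Y_1}$ agree up to $O(\zeta^4)$, and $\phi''''$ is bounded. Replacing one factor at a time gives $\phi_\tau(1)=\E\phi(e^{\zeta Y_\tau})+O(1/\tau)$.

Take a stopping time $\sigma\le\tau$. Put $X=e^{\zeta Y_\sigma}$ and $\Omega=\{1/\Lambda\le X\le\Lambda\}$. By It\^o's formula,
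\[
\E\phi(e^{\zeta Y_\tau})-\E\phi(X)\ge c\zeta^2\,\E[\tau-\sigma;\Omega].
\]
Let $\psi(y)=\sin^2(4\pi y)$ and $\mu=32\pi^2$. Then $\dist(X,e^{\zeta Z})\ge c\zeta X\psi(Y_\sigma)$ and $\frac12\psi''+\frac\zeta2\psi'\ge1-\mu\psi$. Under the measure with density $X$, the process $Y$ has drift $\zeta/2$ until $\sigma$. It\^o's formula for $e^{\mu(s-\tau)}\psi(Y_s)$ under this measure yields
\[
\E[X\psi(Y_\sigma)]\ge\mu^{-1}\big(\E[Xe^{-\mu(\tau-\sigma)}]-e^{-\mu\tau}\big).
\]
Together with \eqref{eq:comb}, these bounds give
\[
V(g_Z)-\E g_Z(X)\ge c\min_{s\ge0}(\zeta^2s+\zeta e^{-\mu s})-C/\tau\ge c\log\tau/\tau.\qedhere
\]
\end{proof}

\myparab{Trees.} An accurate tree must be able both to stand still and to cross a very short distance. This uses up three of its branches.

\begin{lemma}\label{lem:three}
Suppose $\err(A)\le\mathcal E$ and $0<p=1000\mathcal E\le\zeta$. Then $A_0=A\cap[-10p,10p]$ has at least three elements.
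\end{lemma}
\begin{proof}
Suppose $|A_0|\le2$. For any strategy, let $\rho$ be the first $j$ with $|S_j-1|\ge2p$, or $\tau$ if there is none.

The payoff $-\big||x-1|-p\big|$ has $V=0$. So some two-atom strategy in $A$ has $\E\big||S_\tau-1|-p\big|\le\mathcal E$. It follows that $\E|S_\rho-1|\ge p-\mathcal E$ and, by convexity, that $\E(|S_\rho-1|-p)^+\le\mathcal E$. A return outside $A_0$ in a round $j\le\rho$ forces $j=\rho$ and $|S_\rho-1|-p\ge|S_j-S_{j-1}|/2$. Such increments thus have expected total size at most $2\mathcal E$.

The two atoms of a mean-zero law contribute equally to its absolute mean. Hence the rounds whose law has an atom outside $A_0$ contribute at most $4\mathcal E$ to $\E|S_\rho-1|$. The other rounds form a martingale with absolute mean at least $p-5\mathcal E>0$. Therefore $A_0=\{-q,q'\}$ with $q,q'>0$, and
\[
p-5\mathcal E\le2\sqrt{\tau qq'}.
\]

The concave payoff $-|x-1|$ also has $V=0$. By concavity and backward induction, an optimal strategy in $A$ always uses the innermost pair $\{-q,q'\}$. For this strategy, $\E|S_\rho-1|\le\mathcal E$, so $\Pr(\rho<\tau)\le1/2$. Also $|S_\rho-1|\le13p$. Thus
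\[
\tau qq'/4\le\E(S_\rho-1)^2\le13p\mathcal E.
\]
The two displays give $995\le2\sqrt{52000}$, which is false.
\end{proof}

In particular, the equally spaced grid with $b$ points has error at least $10^{-4}\zeta/b$. For a general tree, two further branches must lie near $\pm\zeta$. We count the positions that the tree can reach in a short time, and choose a comb that it cannot fit.

\begin{theorem}\label{thm:treelower}
Fix $b\ge4$. Every tree $A\subset\mathcal U$ with $|A|\le b$ has $\err(A)\ge c\,\tau^{-1+1/(2b-6)}$.
\end{theorem}
\begin{proof}
Put $k=b-4$. We choose a large constant $K$ and then a small constant $\delta$; the constants $C$ below depend on neither. Suppose that $\err(A)\le\mathcal E=\zeta\eps$, where $\eps=\delta\tau^{-k/(2k+2)}$.

By Lemma~\ref{lem:three}, three returns of $A$ move the position by $O(\eps)$. A mean-zero law on $A$ has variance at most $\max A\cdot|\min A|$. So \eqref{eq:variance} shows that $\max A$ and $|\min A|$ are both at least $\zeta(1-C\mathcal E)$. These two returns move the position by $\pm1+O(\zeta)$. We have found five distinct returns, which settles $b=4$. Assume now that $k\ge1$, and let $a_i$ be the position increments of the other returns, of which there are at most $k-1$.

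\mypara{Choosing the comb.} Let $M=\lceil K\tau\mathcal E\rceil$. Then $M\to\infty$, $\zeta M\to0$ and $\zeta=o(\eps)$. Two positions reached in $M$ rounds from a common start differ by a number within $CM\eps$ of the set
\[
\Gamma=\Big\{\textstyle\sum_i n_ia_i: n_i\in\Z,\ |n_i|\le M\Big\}+\tfrac14\Z.
\]
In one period, the $(C+1)M\eps$-neighborhood of $\Gamma$ has measure $O(M^k\eps)=O(K^k\delta^{k+1})<1/4$. Choose $\vartheta$ outside this neighborhood. With $\omega=4/\sqrt M$, let
\[
Z=\{y\in\tfrac14\Z:\cos\omega y\ge0\}\cup\{y\in\vartheta+\tfrac14\Z:\cos\omega y<0\}.
\]

\mypara{The tree must hit both parts of the comb.} Take an optimal strategy in $A$ for $g_Z$, with positions $y_j$. By \eqref{eq:comb}, its value is at least $\phi_\tau(1)-2\mathcal E$. With probability at least $1/2$ we have $S_{\tau-M}\in[1/\Lambda,\Lambda]$, and afterwards the price changes by a factor $1+o(1)$. By \eqref{eq:variance}, there is a history up to round $\tau-M$ conditional on which
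\begin{equation}\label{eq:history}
\E\sum_{j>\tau-M}(1-R_j^2/\zeta^2)\le CM/K,\qquad \E\,\dist(y_\tau,Z)\le C\eps.
\end{equation}
Fix this history. For $\xi\in\{\omega,2\omega\}$ and $j>\tau-M$, Taylor's formula gives
\[
|\E e^{i\xi y_j}|\le(1-\xi^2/2)|\E e^{i\xi y_{j-1}}|+\tfrac12\xi^2\,\E(1-R_j^2/\zeta^2)+O(\xi^3+\xi\zeta).
\]
Hence $|\E e^{i\xi y_\tau}|\le e^{-8}+C/K+o(1)\le0.01$. The variable $X=\cos\omega y_\tau$ then has $|\E X|\le0.01$ and $\E X^2\ge0.49$. So each of the events $X\ge0.1$ and $X\le-0.1$ has probability at least $0.14$.

By \eqref{eq:history} and Markov's inequality, each event contains an outcome with $\dist(y_\tau,Z)=O(\eps)$. These two final positions differ by $\vartheta+O(\eps)$ modulo $1/4$. Since $M\to\infty$, this contradicts the choice of $\vartheta$.
\end{proof}

\section{Convergence to the continuous-time control problem}
In this section and the next we assume $|g|\le\tau$. This loses nothing: subtract $g(0)$ and replace $g(x)$ by $g(\min(x,\tau))$. All terminal prices have second moment at most $e^\nu$, so the truncation changes $V$, $V_A$ and $G$ by $O(1/\tau)$.

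We attach a \emph{clock} $t$ to the position and follow $u$ along the \emph{states} $(t,y)$. The function $u$ is continuous and non-decreasing in $t$. So the stopping set $\{u(t,y)=g(e^{\zeta y})\}$ has the form $\{t\le\beta(y)\}$, where $\beta:\mathbb R\to[0,\infty]$ is upper semicontinuous. We use the following standard facts~\cite{PS}. The process $u(t-s,Y_s)$, $s\le t$, is a supermartingale, and it is a martingale until it enters the stopping set. Outside that set $u$ is smooth and $\mathcal Lu=0$, where
\[
\mathcal L=-\partial_t+\tfrac12\partial_y^2-\tfrac\zeta2\partial_y.
\]

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] $u$ is $1$-Lipschitz in the price $e^{\zeta y}$, and $u(t,y)-u(t',y)\le\zeta e^{\zeta y}(\sqrt t-\sqrt{t'})$ for $t\ge t'\ge0$.
\item[(b)] Suppose $\beta\le t_*$ on an open interval $I$. Then $u(t_*,\cdot)$ is convex in the price on $\bar I$. If $t\ge t_*$ and $\theta$ is the exit time from a bounded subinterval containing $y$, then $\E u(\max(t-\theta,t_*),Y_\theta)\ge u(t,y)$.
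\item[(c)] If $\tau/2\le t\le\tau$, $\beta(z)\ge t$ and $0\le s\le t/4$, then $u(t,0)-u(t-s,0)\le C\zeta s|z|/\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first claim holds because the price is a martingale. By the usual scaling, $u(t,y)=\sup_{\sigma\le1}\E g(e^{\zeta y}e^{aB_\sigma-a^2\sigma/2})$ with $a=\zeta\sqrt t$. Girsanov's theorem gives $\E|\partial_ae^{aB_\sigma-a^2\sigma/2}|\le1$, and the second claim follows.

(b) For $t>t_*$ and positions in $I$, the equation reads $\frac12\zeta^2S^2\partial_S^2u=\partial_tu\ge0$. Let $t\downarrow t_*$. For the inequality, use the martingale property until the clock reaches $t_*$, and Jensen's inequality afterwards.

(c) Stop $Y$ when the state started at $(t,0)$ enters the stopping set, or at time $t/2$ if that is earlier. Call this time $\sigma$. The difference is at most $\E[u(t-\sigma,Y_\sigma)-u(t-s-\sigma,Y_\sigma)]$. The integrand vanishes unless $Y$ avoids $z$ until $t/2$, and by (a) it is at most $C\zeta s\tau^{-1/2}e^{\zeta Y_\sigma}$. The last factor changes the drift to $\zeta/2$, and with this drift the probability of avoiding $z$ is $O(|z|/\sqrt\tau)$.
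\end{proof}

\myparab{A potential function.} For an upper semicontinuous function $\tilde\beta$, define
\[
Q_{\tilde\beta}(t,y)=\min_z\big\{(y-z)^2+2(t-\tilde\beta(z))^+\big\}.
\]
In analyzing a move, we fix a minimizer $z$ at the initial state and write $q(t,y)$ for the expression in braces. Thus $Q_{\tilde\beta}\le q$, with equality initially. Both $\sqrt q$ and $\sqrt{Q_{\tilde\beta}}$ are non-decreasing in $t$, and change by at most $|y-y'|+\sqrt{2|t-t'|}$ between two states. Where $q>0$,
\[
(-\partial_t+\tfrac12\partial_y^2)q^{1/4}=q^{-3/4}\Big(\tfrac14-\tfrac12\one\{t>\tilde\beta(z)\}-\tfrac38\tfrac{(y-z)^2}q\Big)\le-\tfrac18q^{-3/4}.
\]
The drift term is at most $\frac\zeta4q^{-1/4}\le\frac1{16}q^{-3/4}+\frac{\zeta^2}4q^{1/4}$. Hence
\begin{equation}\label{eq:potential}
\mathcal Lq^{1/4}\le-\tfrac1{16}q^{-3/4}+\tfrac14\zeta^2q^{1/4}.
\end{equation}

Our first building block lets the diffusion follow any round of the game. It is proved in Appendix~\ref{app:round}.

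\begin{lemma}\label{lem:round}
There is a constant $K$ for which $H(t,y)=e^{-t/K}\big(Q_{\beta-K}(t,y)^{1/4}+K^{1/4}\big)$ has the following property. Let $(t,y)\in\mathbb R^2$, and let $y'$ be the position after a mean-zero return in $\mathcal U$ with at most two atoms. Then there is a random clock $t'$, coupled with $y'$, such that
\[
\E u(t',y')\le u(t,y)+C\tau H(t,y),\qquad \E H(t',y')\le e^{1/K+C\zeta^2}H(t,y).
\]
\end{lemma}

The second lets the game follow the diffusion. If a move takes $J$ rounds and lowers the clock from $t$ to $t'$, we call $D=1+(J-t+t')^+$ its \emph{delay}. The proof is in Appendix~\ref{app:long}.

\begin{lemma}[Long moves]\label{lem:long}
There are constants $Q_0,\lambda_0>0$ with the following property. Let $\tilde\beta\ge\beta$ be upper semicontinuous, and put $h=1+e^{\zeta^2t/4}Q_{\tilde\beta}^{1/4}$. From any state with $t\le\tau$ and $Q_{\tilde\beta}\ge Q_0$, nature can play fair returns $\pm\zeta$ until a bounded stopping time, and then choose a random clock $t'$, so that $\tilde\beta(y')<t'\le t$ and
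\[
\E u(t',y')\ge u(t,y)-C\zeta^2e^{\zeta y},\qquad \E[e^{\lambda_0D}h(t',y')]\le h(t,y).
\]
\end{lemma}

The strategies below end by either \emph{finishing} or \emph{aborting}. After that they play the return $0$, and they are always cut off at round $\tau$. Since $|g|\le\tau$, aborting costs at most $2\tau$ times its probability.

\begin{theorem}\label{thm:limitupper}
For $\mathcal U=[-\zeta,\zeta]$ and every $1$-Lipschitz $g$, we have $|V(g)-G(g)|\le C\log\tau/\tau$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:round} to each round of an optimal strategy, starting from $t_0=\tau+5K\log\tau$. For $j\le\tau$ we get $\E H(t_j,y_j)\le C\tau^{1/4-5}$. By Lemma~\ref{lem:basic}(a),
\[
V(g)\le\E u(t_\tau,y_\tau)\le u(t_0,0)+C/\tau\le G(g)+C\log\tau/\tau.
\]

For the other direction, take $\tilde\beta=\beta$ and start from $t_0=\tau-K_1\log\tau$. Nature finishes when $Q_\beta=0$, and makes a long move when $Q_\beta\ge Q_0$. Otherwise it makes a \emph{short move}: it runs $Y$ until the first time $\sigma$ at which $Y$ leaves $(y-\bar a_-,y+\bar a_+)$, the state enters the stopping set, or one unit of time has passed. Moving to $(t-\sigma,Y_\sigma)$ takes one legal round, preserves $\E u$, and has $D\le2$.

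Redefine $h$ to be $1/2$ on the stopping set. By \eqref{eq:potential}, a short move satisfies
\[
\E h(t',y')\le h(t,y)-c\,\E\sigma-\tfrac12\Pr(\text{finish})\le(1-c)h(t,y).
\]
Here we used that $\E\sigma+\Pr(\text{finish})\ge c$ and $h(t,y)\le C$. After decreasing $\lambda_0$, the process $e^{\lambda_0\sum D}h$ is therefore a supermartingale over all moves. Its initial value is $O(\tau^{1/4})$.

Abort when $\sum D>K_1\log\tau$. For large $K_1$ this has probability at most $\tau^{-5}$. Otherwise nature finishes within $t_0+\sum D\le\tau$ rounds, at a state where $u$ equals the payoff. There are $O(\log\tau)$ moves and the price has mean one, so the long moves lose $O(\zeta^2\log\tau)$ in total. Hence $V(g)\ge u(t_0,0)-C\log\tau/\tau$, and Lemma~\ref{lem:basic}(a) completes the proof.
\end{proof}

\section{A nearly optimal multinomial tree}
\myparab{Our tree.} Let $k=b-4$, $m=\lceil\tau^{1/(2k+2)}\rceil$ and $\eps=m^{-k}$. We use
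\[
A_b=\{-\zeta,\,-\eps\zeta,\,0,\,\zeta\}\cup\{\zeta/m,\,\zeta/m^2,\dots,\zeta/m^k\}.
\]
The returns $\pm\zeta$ barely change the fractional part of the position. Nature can therefore set this fractional part one base-$m$ digit at a time, using $-\zeta$ to balance each small positive return. It can then walk to its target with the returns $\pm\zeta$.

\begin{theorem}\label{thm:treeupper}
For fixed $b\ge4$, the tree $A_b$ has at most $b$ branches and $\err(A_b)\le C\tau^{-1+1/(2b-6)}\log\tau$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:limitupper}, it suffices to show $V_{A_b}(g)\ge G(g)-Cm\log\tau/\tau$. Let $\ell=20\lceil\log^2\tau\rceil$. We have $\zeta\eps\asymp m/\tau$, $\eps/\zeta\asymp m$ and $\eps^2\tau\asymp m^2$, while every fixed power of $\ell$ is $o(m)$.

Call an event \emph{negligible} if its probability is at most $\tau^{-5}$. Nature aborts whenever one of the negligible events below occurs. We repeatedly use that an exit time with mean at most $T$ from every starting point exceeds $2jT$ with probability at most $2^{-j}$.

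Call $z$ a \emph{target} at clock $t$ if $\beta(z)\ge t$. Call $(t,y)$ \emph{safe} if the maximal open interval $I\ni y$ on which $\beta\le t$ exists, has length at least $2\ell$, and has its endpoints at distance at least $\ell/2$ from $y$. Finite endpoints of $I$ are targets, by upper semicontinuity.

Consider a move with a fixed clock that starts in an interval on which $\beta\le t$. By Lemma~\ref{lem:basic}, $u(t,\cdot)$ extends from that interval to a convex $1$-Lipschitz function of the price. So the move loses at most twice the expected distance, in price, from its end to the interval. Nature will finish only within $2\eps$ of a target in the closure of the interval. The loss from this overshoot, together with the difference between $u$ and the payoff, is $O(\zeta\eps)$ in expectation and occurs once.

\mypara{Opening.} Start at $(t_0,0)$ with $t_0=\tau-K_2m\log\tau$. If there is no target within $3\ell$, this state is safe. Otherwise lower the clock by $s=\ell^4/\eps$ to $t$. By Lemma~\ref{lem:basic}(c), this costs $O(\zeta\ell^5/(\eps\tau))=o(\zeta\eps)$. If $0$ is now a target, finish. If not, let $I_0$ be the component of $\{\beta<t\}$ that contains $0$. One of its endpoints is within $3\ell$. Keep the clock fixed and proceed as follows.
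\begin{itemize}
\item If $|I_0|\le10\ell$, play $\pm\eps\zeta$ until the position leaves $I_0$, and finish. The mean duration is $O(\ell^2/\eps^2)=O(\tau\ell^2/m^2)$, so exceeding $\tau$ rounds is negligible.
\item Otherwise play the mean-zero law with a return of size $\eps\zeta$ toward the near endpoint and one of size $\zeta$ away from it. Finish on reaching or passing that endpoint. Stop, in a safe state, if the distance from it reaches $4\ell$ first. The mean duration is $O(\ell^2/\eps)$, so exceeding $s$ rounds is negligible.
\end{itemize}
From a safe state, nature repeats a cycle of three steps.

\mypara{Step 1: approach.} Let $\tilde\beta(y)=\max_{|z-y|\le\ell}\beta(z)$, and make long moves while $Q_{\tilde\beta}\ge Q_0$. Each ends in a safe state, because $t'>\tilde\beta(y')$. By Lemma~\ref{lem:long}, a total delay above $C\log\tau$ is negligible. At the end, $t_*=\max_{|z-y|\le2\ell}\beta(z)$ is at least $t-Q_0$.

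\mypara{Step 2: lower the clock.} If $t_*<t$, play one fair return $\pm\zeta$, realized as an exit of $Y$ at time $\theta$, and set the clock to $\max(t-\theta,t_*)$. The new state is safe, and by Lemma~\ref{lem:basic}(b) nothing is lost. Since $\Pr(\theta\ge Q_0)\ge c$, there is now a target within $3\ell$ with probability at least $c$. If $t_*\ge t$, there is one already. If there is none, begin a new cycle.

\mypara{Step 3: land.} Keep the clock fixed. Let $z$ be the nearest endpoint of $I$ if it is within $\ell$, and the nearest target otherwise. Then $z\in\bar I$ and $|z-y|\le3\ell$. Choose digits $0\le n_i<m$ with $\sum_{i=1}^kn_im^{-i}$ within $\eps$ of the fractional part of $z-y$. For each $i$ in turn, play the mean-zero law on $\{-\zeta,\zeta m^{-i}\}$ until the positive return has occurred $n_i$ times. The total number $N$ of negative returns satisfies
\[
\E2^N=\prod_i(1-m^{-i})^{-n_i}\le e^2,
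\]
so $N>\ell/20$ is negligible. The position is now within $\eps+O(\zeta\ell)$ of a point $\tilde y\in z+\Z$ with $|\tilde y-y|\le\ell/10$.

Next play fair returns $\pm\zeta$, moving $\tilde y$ by $\pm1$ along with them. Stop when $\tilde y=z$, or when $|\tilde y-z|$ has grown by $\ell/5$. Taking more than $\ell^4$ rounds is negligible, so the position stays within $\eps+O(\zeta\ell^4)\le2\eps$ of $\tilde y$. The first outcome has probability at least $1/20$, and nature then finishes.

In the second outcome the position is within $0.4\ell$ of $y$, and we claim that the state is safe. This is clear if no endpoint of $I$ was within $\ell$ of $y$. Otherwise $z$ is an endpoint, and the distance from $z$ has increased but is at most $1.4\ell$. As $|I|\ge2\ell$, the claim follows. Begin a new cycle.

\mypara{Accounting.} Each cycle finishes with probability at least $c$, so using more than $C\log\tau$ cycles is negligible. In one cycle, the number of rounds exceeds the decrease of the clock by at most $C\log\tau+km+\ell+\ell^4\le Cm$. The rounds of the opening were paid for by lowering the clock, and the clock is never negative. For large $K_2$, nature therefore finishes by round $\tau$ unless it aborts.

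The $O(\log^2\tau)$ long moves lose $O(\log^2\tau/\tau)$. The opening and the finish lose $O(\zeta\eps)$, and aborting loses $o(1/\tau)$. Finally, $G(g)-u(t_0,0)\le Cm\log\tau/\tau$ by Lemma~\ref{lem:basic}(a).
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:round}}\label{app:round}
Constants in this proof do not depend on $K$. Put $\lambda=1/K$, $Q=Q_{\beta-K}(t,y)$ and $h=Q^{1/4}+K^{1/4}$. Let $z$ and $q$ be the associated minimizer and function. For the zero return, take $t'=t$. Otherwise realize $y'$ as $Y_\theta$, where $\theta$ is the exit time from $(y-a_-,y+a_+)$ and $0<a_\pm\le\bar a_\pm$. Put $a=a_-+a_+$ and $d=\bar a_-+\bar a_+-a\ge0$.

\myparab{The exit time.} Let $\Psi(v)=\sinh\sqrt v/\sqrt v$. For $0<\gamma\le1/2$, the classical formula for the exit time gives
\[
\E[e^{\gamma\theta}\mid y'=y\pm a_\pm]=\frac{\Psi(a_\mp^2(\zeta^2/4-2\gamma))\,\Psi(a^2\zeta^2/4)}{\Psi(a^2(\zeta^2/4-2\gamma))\,\Psi(a_\mp^2\zeta^2/4)}.
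\]
Since $(\log\Psi)'(v)=1/6+O(|v|)$,
\begin{equation}\label{eq:exit}
\gamma^{-1}\log\E[e^{\gamma\theta}\mid y'=y\pm a_\pm]=(a^2-a_\mp^2)/3+O(\gamma+\zeta^2).
\end{equation}
In particular $\theta$ has uniform exponential tails given $y'$. The upper exit has probability $a_-/a+O(\zeta)$, and $a_\pm=1+O(d+\zeta)$. Letting $\gamma\downarrow0$ and using $a_-a_+\le a^2/4$, we obtain
\begin{equation}\label{eq:mean}
\E[\theta\mid y']=1+O(d+\zeta),\qquad \E\theta=a_-a_++O(\zeta d+\zeta^2)\le1-d/3+C\zeta^2.
\end{equation}

\myparab{The new clock.} We modify the natural choice $t-\theta$ in two ways.

First, time can be refunded deep inside the stopping set. Let $\theta_0$ be the first $s$ with $q(t-s,Y_s)=0$, and let $F=\{\theta_0\le\theta\}$. At time $\theta_0$ the position is $z$ and the clock is at most $\beta(z)-K$. Adding $K$ to the clock at that moment does not change $u$. The supermartingale property, used until time $t$, gives
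\begin{equation}\label{eq:refund}
\E u(t-\theta+K\one_F,y')\le u(t,y)+2\tau\Pr(\theta>t)\le u(t,y)+C\tau H(t,y).
\end{equation}

Second, far from the stopping set we remove most of the randomness of $\theta$. Call the state \emph{far} if $Q>K^{3/2}$, and \emph{near} otherwise. In the far case, $\beta<t-Q/4$ on $[y-\sqrt Q/2,y+\sqrt Q/2]$, since otherwise $Q\le Q/4+2(Q/4+K)$.

The local Li--Yau inequality~\cite[Theorem~1.2]{LY} implies that a non-negative solution $v$ of the heat equation on $\{s>0,\ |x|<2r\}$ satisfies $\partial_sv\ge-C(r^{-2}+s^{-1})v$ for $|x|\le r$. Apply it to $e^{-\zeta y/2+\zeta^2t/8}\partial_tu$. It gives $\partial_t^2u\ge-\gamma\,\partial_tu$ on $[t-Q/8,t]\times\{y'\}$, with $\gamma=C/Q+\zeta^2$. Equivalently, $u(t-s,y')$ is a convex function of $e^{\gamma s}$ for $0\le s\le Q/8$.

In the far case, on the event $\Omega=\{\theta\le Q/8\}$, define
\[
\tilde\theta=\gamma^{-1}\log\E[e^{\gamma\theta}\mid y',\Omega].
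\]
On this event $q\ge Q/9$ along the path, so $F$ does not occur. In all other cases put $\tilde\theta=\theta$. Now set
\[
t'=t-\tilde\theta+K\one_F.
\]
Jensen's inequality and \eqref{eq:refund} prove the first assertion of the lemma. On $\Omega$ in the far case, Jensen's inequality, \eqref{eq:exit} and the exponential tails also give
\begin{equation}\label{eq:ce}
\tilde\theta\ge\E[\theta\mid y',\Omega],\qquad \tilde\theta=\E[\theta\mid y']+O(1/Q+\zeta^2).
\end{equation}

\myparab{The potential.} Let $X=e^{\lambda(\tilde\theta-1)}-1$. Let $Z=q(t-\tilde\theta,y')^{1/4}-Q^{1/4}$ off $F$, and $Z=-Q^{1/4}-1$ on $F$. On $F$ we have $q(t',y')\le2K+5$, and $e^{-1}((2K+5)^{1/4}+K^{1/4})\le K^{1/4}-1$ for large $K$. So in all cases
\begin{equation}\label{eq:H}
H(t',y')\le e^{\lambda-\lambda t}(1+X)(h+Z).
\end{equation}
The bound on the changes of $\sqrt q$ gives $|Z|\le C(1+\tilde\theta)(1+Q)^{-1/4}$. Thus $\|Z\|_2\le C(1+Q)^{-1/4}$.

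If $d\le1/2$, then $\E(\theta\wedge\theta_0)+\Pr(F)\ge\E(\theta\wedge1)\ge c$. So with $\theta$ in place of $\tilde\theta$, It\^o's formula and \eqref{eq:potential} give
\[
\E Z\le-c(1+Q)^{-3/4}\one\{d\le1/2\}+C\zeta^2h.
\]
In the far case, $f(s)=q(t-s,y')^{1/4}$ is non-increasing, and $f(s)+CQ^{-7/4}s^2$ is convex on $[0,Q/8]$. By \eqref{eq:ce}, passing to $\tilde\theta$ adds at most $CQ^{-7/4}$ to $\E Z$.

Put $v=1$ in the near case and $v=d+\zeta+1/Q$ in the far case. By \eqref{eq:mean} and \eqref{eq:ce},
\[
\|X\|_2\le C\lambda v,\qquad \E X\le-\lambda d/3+C\zeta^2+C\lambda^2v^2+C\lambda Q^{-1}\one\{\text{far}\}.
\]
Write $\Delta=\lambda dh+(1+Q)^{-3/4}\one\{d\le1/2\}$. Collecting terms,
\begin{align*}
\E[(1+X)(h+Z)]&\le h-c\Delta+C\zeta^2h+C\mathcal R,\\
\mathcal R&=\lambda^2v^2h+\lambda v(1+Q)^{-1/4}+(\lambda h/Q+Q^{-7/4})\one\{\text{far}\}.
\end{align*}
Note that $\min\{(1+Q)^{-3/4},\lambda h\}\le2\Delta$. In the near case, $Q\le K^{3/2}$ and $K^{1/4}\le h\le2K^{3/8}$, so $\mathcal R\le CK^{-1/4}\Delta$. In the far case, $h\asymp Q^{1/4}$ and $\zeta Q^{-1/2}\le\zeta^2+1/Q$, so
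\[
\mathcal R\le C(\zeta^2h+\lambda Q^{-3/4}+K^{-3/4}\lambda dh)\le C\zeta^2h+CK^{-1/4}\Delta.
\]
For large $K$ we conclude that $\E[(1+X)(h+Z)]\le(1+C\zeta^2)h$. With \eqref{eq:H}, this proves the second assertion.\qed

\section{Missing analysis for long moves}\label{app:long}
\subsection{A coupling with bounded expected delay}
\begin{lemma}\label{lem:coupling}
Let $W$ be a simple random walk and $r\ge2$ an integer. There are randomized stopping times $J\le r^2$ of $W$ and $\sigma$ of $B$ with $\E J=\E\sigma\ge cr^2$, before which neither process leaves $[-r,r]$. The pairs $(J,W_J)$ and $(\sigma,B_\sigma)$ can be coupled so that $W_J=B_\sigma$ and $\E e^{c(J-\sigma)^+}\le C$.
\end{lemma}
\begin{proof}
Let $p_j(x)=\Pr(W_j=x)$, $\omega=\cos\frac\pi{2r}$ and $\eta_j=\omega^j(1-j/r^2)^+$. Let $\chi(x)=\cos\frac{\pi x}{2r}$ for $|x|\le r$, and $\chi(x)=0$ otherwise. Put $\mu_j(x)=p_j(x)\chi(x)\eta_j$. From $p_{j-1}(x\mp1)=p_j(x)(j\pm x)/j$ we find, for $j\ge1$,
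\[
\tfrac12\big(\mu_{j-1}(x-1)+\mu_{j-1}(x+1)\big)-\mu_j(x)=p_j(x)\kappa_j(x),
\]
where
\[
\kappa_j(x)=\begin{cases}\omega^jr^{-2}\chi(x)\one\{j\le r^2\}+\eta_{j-1}\frac xj\sin\frac{\pi x}{2r}\sin\frac\pi{2r},&|x|<r,\\[2pt]
\eta_{j-1}\frac{j+r}{2j}\sin\frac\pi{2r},&|x|=r.\end{cases}
\]
These weights are non-negative and \emph{non-increasing in $j$}. Stop the walk at $(j,x)$ with probability $p_j\kappa_j/(p_j\kappa_j+\mu_j)$. Then $\Pr(J>j,W_j=x)=\mu_j(x)$ and $\Pr(J=j,W_J=x)=p_j(x)\kappa_j(x)$. As $\E\chi(W_j)\ge\omega^j$, we have $\E J\ge\sum_j\eta_j\omega^j\ge cr^2$.

We have $\kappa_j(x)\le Cr^{-2}(1+x^2/j)$ for $|x|<r$, and $\kappa_j(\pm r)\le C/r$ for $j\ge r$. Summing over $j\le r^2$ with $p_j(x)\le Cj^{-1/2}e^{-x^2/(4j)}$ gives
\begin{equation}\label{eq:gauss}
\E e^{W_J^2/(8J)}\le C.
\end{equation}

Embed $W$ in $B$ at the successive times $\sigma_j$ at which $B$ has moved by one. These times are independent of $W$, and their increments have mean one. Let $\sigma=\sigma_J$. It remains to couple the two pairs in a better way than this embedding does.

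\mypara{Comparing distribution functions.} Fix $x$, and let $s\ge s_0=8(1+|x|)$. Put
\[
\Sigma(v)=\sum_{1\le j\le v}p_j(x),\qquad N=\max\{j:\sigma_j\le s\},\qquad \gamma=4(1+x^2)/s^2\le1/16.
\]
For $j\ge s/2$ with the parity of $x$,
\[
\frac{p_{j+2}(x)}{p_j(x)}=\frac{(j+1)(j+2)}{(j+2)^2-x^2}\le e^{2\gamma}.
\]
So interpolating $\Sigma$ between these integers, linearly in $e^{\gamma v}$, gives a concave function of $e^{\gamma v}$. By Jensen's inequality,
\[
\E\Sigma(N)\le\Sigma(v_*+4),\qquad v_*=\gamma^{-1}\log\E e^{\gamma\max(N,s/2)}.
\]
Define $\alpha$ by $\cosh\sqrt{2\alpha}=e^\gamma$, so that $\gamma\le\alpha\le\gamma+C\gamma^2$. Stop the martingale $e^{\gamma j-\alpha\sigma_j}$ at $N+1$. Given the path up to time $s$, the overshoot $\sigma_{N+1}-s$ has mean at most one. Jensen's inequality then gives $\E e^{\gamma N}\le e^{\alpha(s+1)}$. By Chebyshev's inequality $\Pr(N<s/2)\le C/s$, and hence
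\[
\E e^{\gamma\max(N,s/2)}\le e^{\alpha(s+1)}+C\gamma e^{\gamma s/2}\le(1+C\gamma)e^{\alpha(s+1)}.
\]
Thus $v_*+4\le s+C(1+x^2/s)$. For arbitrary $s\ge0$, put $\bar s=\max(s,s_0)$ and $\varphi(s)=\bar s+C(1+x^2/\bar s)$. We have shown that
\[
\sum_{j\ge1}p_j(x)\Pr(\sigma_j\le s)\le\sum_{1\le j\le\varphi(s)}p_j(x).
\]
This remains true if both sums are restricted to $j\le T$, because the left side is then also at most $\Sigma(T)$. Being non-increasing, $\kappa_j(x)$ is a non-negative combination of the indicators $\one\{j\le T\}$. Therefore
\[
\Pr(\sigma\le s,\,B_\sigma=x)\le\Pr(J\le\varphi(s),\,W_J=x).
\]

\mypara{The coupling.} Given the common endpoint $x$, couple $J$ and $\sigma$ by their quantiles. Then $J\le\varphi(\sigma)$. If $\sigma\ge s_0$, this implies $J\le C\sigma$. If $\sigma<s_0$, it implies $J\le C(1+|x|)$. In both cases $J-\sigma\le C(1+x^2/J)$, and \eqref{eq:gauss} finishes the proof.
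\end{proof}

\subsection{Proof of Lemma~\ref{lem:long}}
Write $Q=Q_{\tilde\beta}(t,y)\le2\tau$. Let $r=\lfloor c_0\sqrt Q\rfloor$, with $c_0\le1/10$ small enough that $\zeta r\le1$. Since $18r^2<Q$, we have $\tilde\beta<t-r^2$ on $[y-4r,y+4r]$.

Nature plays the signs of $W$ until the time $J$ of Lemma~\ref{lem:coupling}. It then samples $\sigma$ and the Brownian path from their conditional law given $(J,W_J)$. Put $\bar\sigma=\sigma\wedge r^2$ and $t'=t-\bar\sigma$. The new position is
\[
y'=y+W_J-\zeta J/2+O(\zeta^2r+\zeta^3r^2)=y+W_J-\zeta J/2+O(\zeta).
\]
So $|y'-y|\le2r$ and $t'>\tilde\beta(y')$. Because $J\le r^2$ and $\E J=\E\sigma$, Lemma~\ref{lem:coupling} gives
\[
\E e^{cD}\le C,\qquad \E|J-\bar\sigma|+\E(\sigma-\bar\sigma)\le C.
\]

\myparab{The value.} The diffusion avoids the stopping set until $\bar\sigma$, so $\E u(t',Y_{\bar\sigma})=u(t,y)$. Let $y''=Y_{\bar\sigma}+B_\sigma-B_{\bar\sigma}$, which also lies within $2r$ of $y$. By It\^o's formula, the conditional mean of $e^{\zeta y''}$ at time $\bar\sigma$ differs from $e^{\zeta Y_{\bar\sigma}}$ by at most $C\zeta^2e^{\zeta y}\E[\sigma-\bar\sigma\mid\mathcal F_{\bar\sigma}]$. On this range $u(t',\cdot)$ is convex and $1$-Lipschitz in the price, so
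\[
\E u(t',y'')\ge u(t,y)-C\zeta^2e^{\zeta y}.
\]
Since $\E|y'-y''|\le C\zeta$, replacing $y''$ by $y'$ costs another $C\zeta^2e^{\zeta y}$.

\myparab{The potential.} Until $\bar\sigma$ we have $0<q\le2Q$. For large $Q_0$ we also have $\E\bar\sigma\ge cQ$. By \eqref{eq:potential},
\[
\E h(t',Y_{\bar\sigma})\le h(t,y)-cQ^{-3/4}\E\bar\sigma\le(1-c)h(t,y).
\]
Replacing $Y_{\bar\sigma}$ by $y'$ adds at most $C\,\E|y'-Y_{\bar\sigma}|^{1/2}\le C$. For large $Q_0$, it follows that $\E h(t',y')\le(1-c/2)h(t,y)$. Finally, $h(t',y')\le2h(t,y)$ always, so
\[
\E[e^{\lambda_0D}h(t',y')]\le\big(1-c/2+2\,\E(e^{\lambda_0D}-1)\big)h(t,y)\le h(t,y)
\]
when $\lambda_0$ is small enough.\qed

\end{document}
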